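# A Short Proof for KL-Regularized Adaptive LQR: Stability and Convergence from One Matrix Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-regularized policy iteration (KLPI) controls an unknown linear plant by making one preconditioned gain update per sample on a least-squares model. Its authors proved that, with small updates and informative data, the switching closed loop is stable and the cost converges linearly up to a bias [1, Theorem 2]. We give a shorter, self-contained proof. Completing a square shows that the cost matrix of the computed gain lies below that of the previous gain, up to a factor close to one. The trace of this inequality gives the convergence, and the inequality itself gives the stability. No exact update is introduced for comparison, and no continuity in the gain or compactness is used. The proof also gives more than the original statement: the updates need not be small, the bias is quadratic in the inverse signal-to-noise ratio, and all constants are explicit.

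## I. Introduction

In the linear quadratic regulator (LQR), each stabilizing gain $K$ has a cost matrix $P_K$ with two roles. Its weighted trace is the average cost $C(K)$, and its quadratic form is a Lyapunov function of the closed loop. Hewer's analysis of policy iteration [3] uses both. The old cost matrix certifies that the new gain is stabilizing, and it bounds the new cost matrix from above.

An adaptive controller computes its updates from an estimated plant and applies each new gain at once. Its analysis must control the effect of the estimation error on the cost, and the effect of the switching on the state. The main theorem of Bhole, Mahmoudi Filabadi, Crevecoeur and Lefebvre [1, Theorem 2] does both for KLPI. Their proof follows the one for policy-gradient adaptive control (PGAC) [2] and treats the two effects separately. For the cost, it introduces an exact update and passes to the computed one by Lipschitz continuity. For the state, it shows that consecutive stationary covariances are close, which requires short steps.

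This paper applies Hewer's argument directly to the computed update. The estimation error leaves a second-order term, which a small fraction of the state weight $Q$ absorbs. The result is a one-sided inequality between consecutive cost matrices. One side is enough for stability, because a Lyapunov function may drop by any amount at a switch. The length of the step therefore never has to be estimated.

**Related work:** The proof in [1] is the only earlier proof of the theorem that we know. We keep its induction on the preconditioner, and our Lemma A.1 adds a slack to the argument of [1, Lemma A.3]. Matrix descent for exact updates goes back to [3], [5]. The expansion (10) and gradient dominance are due to Fazel et al. [4]. Sequential stability and the state bound it implies come from Cohen et al. [6], [7], and certificates built from cost matrices appear for other algorithms in [7], [8].

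Bounding a gradient error by its square is standard for perturbed descent methods, as in [9]. Inexact policy iteration for the LQR is analysed in [10]–[12], without a plant whose gain switches at every sample. Near the optimal gain, Rodríguez et al. [12] also absorb a residual into a fraction of $Q$ and obtain a quadratic cost floor. Mania et al. [13] prove a quadratic cost gap for certainty-equivalent control. We prove here every ingredient that we take from these works.

**Contributions:** (i) We prove a descent inequality for a gain update with an inexact slope (Proposition 1). (ii) We derive all of [1, Theorem 2] from it, without the small-update condition and with a quadratic bias (Theorem 1). (iii) The same proof covers PGAC's natural-gradient and Gauss–Newton updates, including Hewer's step (Corollary 2).

**Organization:** Section II describes the problem and the algorithm. Section III states the descent inequality, Section IV states the theorem, and Section V concludes. The appendices contain the proofs.

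**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the Loewner order on symmetric matrices. A matrix is Schur if its spectral radius is below one. The matrix $[M;N]$ stacks $M$ above $N$.

## II. The LQR and KL-regularized policy iteration

This section recalls the setting of [1], its algorithm and its notion of stability.

**Plant and cost:** The state $X_t\in\mathbb R^n$ and the input $U_t\in\mathbb R^m$ obey

$$X_{t+1}=AX_t+BU_t+W_t, \tag{1}$$

where $(A,B)$ is controllable and the $W_t$ are independent with law $\mathcal N(0,\Sigma_W)$, $\Sigma_W\succ0$. The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Put

$$\sigma:=\lambda_{\min}(\Sigma_W),\qquad \mu:=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\},\qquad \underline s:=\lambda_{\min}(R+B^\top QB).$$

**Matrices of a gain:** Let $A_K:=A+BK$ and $\mathcal S:=\{K: A_K\text{ is Schur}\}$. For $K\in\mathcal S$, the equations

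$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_W+A_K\Sigma_KA_K^\top \tag{2}$$

define the cost matrix and the stationary covariance, and $C(K)=\operatorname{Tr}(P_K\Sigma_W)$. The input Hessian and the slope of $K$ are

$$S_K:=R+B^\top P_KB\succeq\underline sI,\qquad E_K:=RK+B^\top P_KA_K. \tag{3}$$

The optimal gain $K^\star\in\mathcal S$ has cost $C^\star$ and covariance $\Sigma^\star$, and $\gamma^\star:=\|\Sigma^\star\|/\sigma\ge1$.

**Data:** Write $\Theta:=[B\ A]$, $Z_t:=[U_t;X_t]$, $\Phi_t:=\frac1t\sum_{i<t}Z_iZ_i^\top$ and $\overline W_t:=\frac1t\sum_{i<t}W_iZ_i^\top$. The first $t_0$ samples are collected offline.

**Assumption 1 (Invertible data [1], [2]).** *The matrix $\Phi_t$ is nonsingular whenever $t\ge t_0$.*

Since $X_{i+1}=\Theta Z_i+W_i$, the least-squares estimate $\hat\Theta_t=[\hat B_t\ \hat A_t]$ equals $\Theta+\overline W_t\Phi_t^{-1}$. Hence

$$\|\hat\Theta_t-\Theta\|\le\mathrm{SNR}_t^{-1},\qquad \mathrm{SNR}_t:=\lambda_{\min}(\Phi_t)/\|\overline W_t\|\in(0,\infty]. \tag{4}$$

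**KLPI:** The algorithm takes a gain $K_{t_0}\in\mathcal S$, a preconditioner $H_{t_0}\succ0$, a tempering exponent $\alpha$ and regularization weights $\tau_t>0$. At time $t\ge t_0$ it draws $\Omega_t\sim\mathcal N(0,\Psi_t)$ with $\Psi_t:=\frac{\tau_t}2H_t^{-1}$ and applies $U_t=K_tX_t+\Omega_t$. It then evaluates (3) for $K_t$ on the plant $\hat\Theta_{t+1}$, which gives $\hat S_t$ and $\hat E_t$, and sets

$$H_{t+1}=\alpha H_t+\hat S_t,\qquad K_{t+1}=K_t-H_{t+1}^{-1}\hat E_t. \tag{5}$$

The matrices $\hat S_t$ and $\hat E_t$ are well defined when $\hat A_{t+1}+\hat B_{t+1}K_t$ is Schur.

**Stability notion:** As in [1], the gains $(K_t)$ are *sequentially stable* if there are $b\ge1$, $\delta\in(0,1]$ and factorizations $A_{K_t}=\mathcal G_tL_t\mathcal G_t^{-1}$ with $\mathcal G_t\succ0$ such that, for all $t\ge t_0$,

$$\|K_t\|\le b,\quad\|\mathcal G_t\|\le b,\quad\|\mathcal G_t^{-1}\|\le1,\quad\|L_t\|\le1-\delta,\quad\|\mathcal G_{t+1}^{-1}\mathcal G_t\|\le1+\delta/2.$$

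## III. One gain update with an inexact slope

This section states the inequality behind the whole analysis. All cost matrices in it belong to the true plant.

**Proposition 1 (Inexact descent).** *Let $K\in\mathcal S$, $H\succeq\frac34S_K$, $\hat E\in\mathbb R^{m\times n}$ and $K':=K-H^{-1}\hat E$. Suppose that $2(\hat E-E_K)^\top H^{-1}(\hat E-E_K)\preceq\varepsilon Q$ for some $\varepsilon\in[0,1)$. Then $K'\in\mathcal S$ and*

$$(1-\varepsilon)P_{K'}\preceq P_K-\tfrac12E_K^\top H^{-1}E_K. \tag{6}$$

*Proof.* See Appendix A. ∎

The hypothesis restricts only the error of the slope, so $K'$ may be far from $K$. We use (6) twice. Its trace against $\Sigma_W$ contracts the cost gap, and dropping its last term bounds the growth of the Lyapunov function at the switch from $K$ to $K'$.

## IV. The adaptive loop

This section states the theorem and two consequences. Conditions and constants carry their labels from [1], so the labels (C1) and $\nu_2$, which we do not need, are skipped.

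**Theorem 1 (Adaptive loop).** *Let Assumption 1 hold, let $K_{t_0}\in\mathcal S$, and fix any*

$$\bar s_{\rm a}\ge\|R\|+\|B\|^2\big(C(K_{t_0})+2\big)/\sigma.$$

*There are constants $\nu_1,\nu_3\ge1$, $\nu_4\in(0,1]$ and $\nu_5>0$, determined by $(A,B,Q,R,\Sigma_W,C(K_{t_0}))$ and $\bar s_{\rm a}$, with the following property. Take any $\alpha\in[0,1)$ and any weights $\tau_t>0$, and suppose that*

*(C2) $\mathrm{SNR}_t\ge\nu_1$ for all $t\ge t_0$;*

*(C3) $\frac{\underline s}{2(1-\alpha)}I\preceq H_{t_0}\preceq\frac{\bar s_{\rm a}}{1-\alpha}I$.*

*Then, for all $t\ge t_0$:*

*(a) $\hat S_t$ and $\hat E_t$ are well defined, and $H_t$ lies in the band of (C3).*

*(b) The gains are sequentially stable, and*

$$\|X_t\|\le\nu_3\big(1-\tfrac{\nu_4}2\big)^{t-t_0}\|X_{t_0}\|+\tfrac{2\nu_3}{\nu_4}\max_{t_0\le i<t}\|B\Omega_i+W_i\|. \tag{7}$$

*(c) With $q_\alpha:=1-\frac{(1-\alpha)\underline s}{2\bar s_{\rm a}\gamma^\star}$,*

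$$C(K_t)-C^\star\le q_\alpha^{t-t_0}\big(C(K_{t_0})-C^\star\big)+(1-\alpha)\nu_5\sum_{i=t_0+1}^tq_\alpha^{t-i}\,\mathrm{SNR}_i^{-2}. \tag{8}$$

*Moreover, (C2) alone implies that the input Hessian $\hat S_{\rm off}$ of $K_{t_0}$ on $\hat\Theta_{t_0}$ is well defined and that $H_{t_0}=\hat S_{\rm off}/(1-\alpha)$ satisfies (C3).*

*Proof.* See Appendix B, which applies Proposition 1 once per sample along a fixed realization of the noise and the probing. ∎

Theorem 1 contains [1, Theorem 2]. That result asserts the existence of one admissible $\bar s_{\rm a}$, assumes in addition the condition (C1), $1-\alpha\le\nu_2$, and has $\mathrm{SNR}_i^{-1}$ in (8). To recover it, take $\bar s_{\rm a}$ equal to its lower bound or to the value chosen in [1], set $\nu_2=1$, and use $\mathrm{SNR}_i^{-2}\le\mathrm{SNR}_i^{-1}$, which holds because $\nu_1\ge1$.

The probing floor of [1, Corollary 1] likewise holds without (C1).

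**Corollary 1 (Probing floor).** *In Theorem 1, $\frac{(1-\alpha)\tau_t}{2\bar s_{\rm a}}I\preceq\Psi_t\preceq\frac{(1-\alpha)\tau_t}{\underline s}I$ for all $t\ge t_0$.*

*Proof.* Apply part (a) to $\Psi_t=\frac{\tau_t}2H_t^{-1}$. ∎

**Corollary 2 (PGAC's updates).** *Under Assumption 1 and (C2), parts (b) and (c) hold, with arbitrary probing, for*

*(i) $K_{t+1}=K_t-2\eta\hat S_t^{-1}\hat E_t$ with $0<\eta\le\frac12$ and $1-\alpha:=2\eta$;*

*(ii) $K_{t+1}=K_t-2\eta\hat E_t$ with $0<\eta\le\frac1{2\bar s_{\rm a}}$ and $1-\alpha:=2\eta\bar s_{\rm a}$.*

*Proof.* See Appendix B. ∎

## V. Conclusion

We derived the stability and the convergence of KLPI on an estimated plant from one inequality between consecutive cost matrices (Proposition 1). The derivation shows that the data condition and a suitable initial preconditioner suffice for every tempering exponent below one, and that the estimation error enters the cost at second order (Theorem 1). As in [1], the data condition is a hypothesis. We have not addressed whether the probing floor enforces it.

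## Overview of the Appendices

Appendix A proves a comparison lemma and applies it twice: to a change of the gain (Proposition 1) and to a change of the plant (Lemma A.3). It also proves gradient dominance (Lemma A.2). Appendix B proves Theorem 1 by induction over the samples. The only outside facts used are the existence of $K^\star$ and the series solution of a Lyapunov equation with a Schur matrix.

## Appendix A. Preliminaries and proof of Proposition 1

For any gain $K$ and any symmetric $V$, define the residual

$$\mathcal R_K(V):=Q+K^\top RK+A_K^\top VA_K-V.$$

For $K\in\mathcal S$, the linear map $\mathcal T_K(Y):=\sum_{k\ge0}(A_K^\top)^kYA_K^k$ preserves the Loewner order. By (2), $P_K=\mathcal T_K(Q+K^\top RK)$ and $\operatorname{Tr}(\mathcal T_K(Y)\Sigma_W)=\operatorname{Tr}(Y\Sigma_K)$. The series $\mathcal T_K(V-A_K^\top VA_K)$ telescopes to $V$, so

$$P_K-V=\mathcal T_K\big(\mathcal R_K(V)\big). \tag{9}$$

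For $K\in\mathcal S$ and any $\Delta\in\mathbb R^{m\times n}$, expanding $A_{K+\Delta}=A_K+B\Delta$ and using $\mathcal R_K(P_K)=0$ gives

$$\mathcal R_{K+\Delta}(P_K)=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top S_K\Delta. \tag{10}$$

The next lemma holds for every pair $(A,B)$, and so also for a plant estimate.

**Lemma A.1 (Comparison).** *Let $V,D\succeq0$ and $\varepsilon\in[0,1)$. If a gain $K$ satisfies $\mathcal R_K(V)\preceq\varepsilon Q-D$, then $K\in\mathcal S$ and $P_K-V\preceq\varepsilon P_K-D$. If in addition $\mathcal R_K(V)\succeq-\varepsilon Q$, then $P_K-V\succeq-\varepsilon P_K$.*

*Proof.* The hypothesis gives $V-A_K^\top VA_K\succeq(1-\varepsilon)Q\succ0$. If $A_Kv=\zeta v$ with $v\ne0$, then $(1-|\zeta|^2)v^*Vv>0$, so $|\zeta|<1$. Thus $K\in\mathcal S$. Both bounds now follow from (9), because $\mathcal T_K(Q)\preceq P_K$ and $\mathcal T_K(D)\succeq D$. ∎

**Proof of Proposition 1:** Fix $x\in\mathbb R^n$, and put $a:=H^{-1/2}E_Kx$ and $e:=H^{-1/2}(\hat E-E_K)x$. Then $H^{1/2}(K'-K)x=-(a+e)$. By (10) and $S_K\preceq\frac43H$,

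$$
\begin{aligned}
x^\top\mathcal R_{K'}(P_K)x&\le-2a^\top(a+e)+\tfrac43\|a+e\|^2\\
&=-\tfrac12\|a\|^2+2\|e\|^2-\tfrac16\|a-2e\|^2.
\end{aligned}
$$

Since $2\|e\|^2\le\varepsilon x^\top Qx$, we obtain $\mathcal R_{K'}(P_K)\preceq\varepsilon Q-\frac12E_K^\top H^{-1}E_K$. Lemma A.1 for the gain $K'$, with $V=P_K$ and $D=\frac12E_K^\top H^{-1}E_K$, gives the claim. ∎

**Lemma A.2 (Gradient dominance [4]).** *Every $K\in\mathcal S$ satisfies $\underline s\,(C(K)-C^\star)\le\|\Sigma^\star\|\operatorname{Tr}(E_K^\top E_K)$.*

*Proof.* Using $S_K\succeq\underline sI$ in (10) and completing the square gives $\mathcal R_{K^\star}(P_K)\succeq-E_K^\top E_K/\underline s$. Take (9) for the gain $K^\star$ with $V=P_K$. Its trace against $\Sigma_W$ is

$$C^\star-C(K)=\operatorname{Tr}\big(\mathcal R_{K^\star}(P_K)\Sigma^\star\big)\ge-\|\Sigma^\star\|\operatorname{Tr}(E_K^\top E_K)/\underline s.\qquad∎$$

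**Gains of bounded cost:** Put

$$\bar c:=C(K_{t_0})+1,\qquad p:=\bar c/\sigma,\qquad\kappa:=\sqrt{p/\mu},\qquad\theta:=\|\Theta\|+1,\qquad\ell:=8p\kappa^4\theta^2,$$

and let $\mathcal S(\bar c):=\{K\in\mathcal S:C(K)\le\bar c\}$. For $K$ in this set, (2) and $\sigma\|P_K\|\le C(K)$ give

$$\mu(I+K^\top K)\preceq P_K\preceq pI,\qquad\text{and hence}\qquad1\le\|[K;I]\|\le\kappa. \tag{11}$$

**Lemma A.3 (Sensitivity to the plant estimate).** *Let $K\in\mathcal S(\bar c)$, and let $\hat\Theta=[\hat B\ \hat A]$ satisfy $\|\hat\Theta-\Theta\|\le\xi\le1/(6\kappa^3)$. Then $\hat A+\hat BK$ is Schur, and the input Hessian $\hat S$ and the slope $\hat E$ of $K$ on $\hat\Theta$ satisfy $\|\hat S-S_K\|\le\ell\xi$ and $\|\hat E-E_K\|\le\ell\xi$.*

*Proof.* Write $P:=P_K$ and $\hat A+\hat BK=A_K+F$, where $F:=(\hat\Theta-\Theta)[K;I]$ has norm at most $\kappa\xi\le1$. On the plant $\hat\Theta$, the residual of $P$ for the gain $K$ is

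$$F^\top PA_K+A_K^\top PF+F^\top PF.$$

From $A_K^\top PA_K\preceq P\preceq pI$ we get $\|PA_K\|\le\|P^{1/2}\|\,\|P^{1/2}A_K\|\le p$. The residual therefore has norm at most $3p\kappa\xi=\varepsilon\mu$, where $\varepsilon:=3\kappa^3\xi\le\frac12$, and so it lies between $-\varepsilon Q$ and $\varepsilon Q$.

Lemma A.1 on the plant $\hat\Theta$, with $V=P$ and $D=0$, shows that $\hat A+\hat BK$ is Schur and that the estimated cost matrix $\hat P$ satisfies $-\varepsilon\hat P\preceq\hat P-P\preceq\varepsilon\hat P$. Hence $\hat P\preceq2P$ and $\|\hat P-P\|\le2p\varepsilon=6p\kappa^3\xi$.

The norms of $B$, $\hat B$ and $\hat\Theta$ are at most $\theta$. The matrix

$$\Gamma:=\hat B^\top\hat P\hat\Theta-B^\top P\Theta=\hat B^\top(\hat P-P)\hat\Theta+(\hat B-B)^\top P\hat\Theta+B^\top P(\hat\Theta-\Theta)$$

thus has norm at most $(6p\kappa^3\theta^2+2p\theta)\xi\le\ell\xi/\kappa$. By (3), $\hat S-S_K=\Gamma[I;0]$ and $\hat E-E_K=\Gamma[K;I]$, so (11) gives both bounds. ∎

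## Appendix B. Proofs of Section IV

**Constants:** Define

$$\nu_3:=\kappa,\qquad\nu_4:=1-\sqrt{1-\kappa^{-2}},\qquad\nu_5:=\frac{4\bar c\,\ell^2}{\mu\underline s},\qquad r:=\frac{\underline s}{2\bar s_{\rm a}\gamma^\star}.$$

Since $\underline s\le\|S_{K_{t_0}}\|\le\bar s_{\rm a}$, we have $r\le\frac12$ and $q_\alpha=1-(1-\alpha)r\in(0,1)$. Let $1/\nu_1$ be the largest $\xi$ such that

$$6\kappa^3\xi\le1,\qquad\ell\xi\le\min\Big\{\frac{\underline s}4,\frac{\|B\|^2}\sigma\Big\},\qquad\nu_5\xi^2\le\min\Big\{r,\frac{\bar c\,\nu_4}2\Big\}. \tag{12}$$

This number is positive because controllability forces $B\ne0$, and the first condition gives $\nu_1\ge1$. None of $\nu_1,\nu_3,\nu_4,\nu_5$ depends on $\alpha$ or on the weights $\tau_t$.

**Proof of Theorem 1:** We bound the estimated input Hessians, then run the induction, and finally read off the stability.

*Step 1: the estimated input Hessian.* Let $K\in\mathcal S(\bar c)$ and $k\ge t_0$. By (C2), $\xi=\mathrm{SNR}_k^{-1}$ satisfies (12), so by (4) Lemma A.3 applies to $\hat\Theta_k$. The input Hessian $\hat S$ of $K$ on $\hat\Theta_k$ is therefore well defined and within $\ell\xi$ of $S_K$. Since $\underline sI\preceq S_K\preceq(\|R\|+\|B\|^2\bar c/\sigma)I$, the second condition of (12) gives

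$$\tfrac{\underline s}2I\preceq\tfrac34S_K\preceq\hat S\preceq\bar s_{\rm a}I. \tag{13}$$

The case $K=K_{t_0}$, $k=t_0$ is the last claim of the theorem.

*Step 2: the induction.* We show that $K_t\in\mathcal S(\bar c)$ and that $H_t$ lies in the band of (C3). Both hold at $t_0$. Assume them at $t$, and write $P_t:=P_{K_t}$, $E:=E_{K_t}$ and $\xi:=\mathrm{SNR}_{t+1}^{-1}$.

By Step 1, $\hat S_t$ and $\hat E_t$ are well defined and $\hat S_t/(1-\alpha)$ lies in the band. The matrix $H_{t+1}$ is a convex combination of $H_t$ and $\hat S_t/(1-\alpha)$, so it lies in the band too. Also $H_{t+1}\succeq\hat S_t\succeq\frac34S_{K_t}$.

Lemma A.3 and the lower end of the band give

$$2(\hat E_t-E)^\top H_{t+1}^{-1}(\hat E_t-E)\preceq\frac{4(1-\alpha)\ell^2\xi^2}{\underline s}I\preceq\varepsilon Q,\qquad\varepsilon:=\frac{(1-\alpha)\nu_5\xi^2}{\bar c}.$$

By the third condition of (12), $\varepsilon\le\nu_4/2\le\frac12$ and $\varepsilon\bar c\le1-q_\alpha$. Proposition 1 now yields $K_{t+1}\in\mathcal S$ and

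$$(1-\varepsilon)P_{t+1}\preceq P_t-\tfrac12E^\top H_{t+1}^{-1}E. \tag{14}$$

The upper end of the band and Lemma A.2 give

$$\tfrac12\operatorname{Tr}\big(E^\top H_{t+1}^{-1}E\,\Sigma_W\big)\ge\frac{(1-\alpha)\sigma}{2\bar s_{\rm a}}\operatorname{Tr}(E^\top E)\ge(1-q_\alpha)\big(C(K_t)-C^\star\big).$$

The trace of (14) against $\Sigma_W$ therefore gives

$$(1-\varepsilon)C(K_{t+1})\le q_\alpha C(K_t)+(1-q_\alpha)C^\star. \tag{15}$$

Since $C(K_t)\le\bar c$ and $C^\star\le\bar c-1$, the right side is at most $\bar c-(1-q_\alpha)\le(1-\varepsilon)\bar c$. Hence $C(K_{t+1})\le\bar c$, which closes the induction and proves (a).

Substituting $\varepsilon C(K_{t+1})\le\varepsilon\bar c$ in (15) gives

$$C(K_{t+1})-C^\star\le q_\alpha\big(C(K_t)-C^\star\big)+(1-\alpha)\nu_5\,\mathrm{SNR}_{t+1}^{-2}.$$

Iterating this from $t_0$ proves (c).

*Step 3: stability.* Take $\mathcal G_t:=\sqrt p\,P_t^{-1/2}$ and $L_t:=\mathcal G_t^{-1}A_{K_t}\mathcal G_t=P_t^{1/2}A_{K_t}P_t^{-1/2}$. By (11), $\|K_t\|\le\nu_3$, $\|\mathcal G_t\|\le\nu_3$ and $\|\mathcal G_t^{-1}\|\le1$. By (2) and (11),

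$$A_{K_t}^\top P_tA_{K_t}\preceq P_t-\mu I\preceq(1-\kappa^{-2})P_t,$$

so $\|L_t\|\le1-\nu_4$. By (14) and $\varepsilon\le\nu_4/2\le\frac12$, we have $P_{t+1}\preceq(1+2\varepsilon)P_t\preceq(1+\nu_4)P_t$, so

$$\|\mathcal G_{t+1}^{-1}\mathcal G_t\|=\|P_{t+1}^{1/2}P_t^{-1/2}\|\le\sqrt{1+\nu_4}\le1+\nu_4/2.$$

The gains are thus sequentially stable with $(b,\delta)=(\nu_3,\nu_4)$.

By (1), the vector $Y_t:=\mathcal G_t^{-1}X_t$ satisfies $Y_{t+1}=\mathcal G_{t+1}^{-1}\mathcal G_tL_tY_t+\mathcal G_{t+1}^{-1}(B\Omega_t+W_t)$. Since $(1+\nu_4/2)(1-\nu_4)\le1-\nu_4/2$,

$$\|Y_{t+1}\|\le(1-\nu_4/2)\|Y_t\|+\|B\Omega_t+W_t\|.$$

Summing the geometric series and using $\|X_t\|\le\nu_3\|Y_t\|$ and $\|Y_{t_0}\|\le\|X_{t_0}\|$ gives (7), where an empty maximum is zero. This proves (b). ∎

**Proof of Corollary 2:** The proof above never uses the law of $\Omega_t$. It uses the recursion for $H_{t+1}$ only to show that $H_{t+1}\succeq\hat S_t$ and that $H_{t+1}$ lies in the band. By (13), both properties hold for $H_{t+1}=\hat S_t/(1-\alpha)$, which gives update (i), and for $H_{t+1}=\bar s_{\rm a}I/(1-\alpha)$, which gives update (ii). ∎

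**Comparison with the original proof:** The proof in [1] rests on twelve auxiliary statements: its Lemmas A.1–A.6, D.1 and D.2 and its Facts 1–4. The proof above rests on Proposition 1 and Lemmas A.1–A.3. Both use gradient dominance, elementary bounds on gains of bounded cost, the band for $H_t$ and the final state recursion. Table I lists the arguments that are removed or replaced. We do not compare the numerical values of $\nu_1$ and $\nu_5$ in the two proofs.

*Table I: Steps in which the two proofs differ*

| Step | Proof in [1] | This proof |
|---|---|---|
| Error of the estimated cost matrix | Separate Lyapunov perturbation lemma | Lemma A.1, which also gives the descent |
| Stability and cost of the new gain | Descent of an exact update, then a stability radius and a Lipschitz bound for $C$ | Proposition 1 for the computed update |
| Cost stays bounded | Case distinction on the cost gap | Immediate from (15) |
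| Switching between gains | Compact sublevel set, supremum of $\lVert E_K\rVert$, step-length bound from (C1), Lipschitz bound for $\Sigma_K$ | Immediate from (14) |
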